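# Order and Collapse: a Sharp NTK Threshold for Mode Collapse in GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the generator of a Generative Adversarial Network (GAN) collapses to a single output. We use a diffusion model of training with an infinitely wide generator, a gradient penalty and minibatch noise. The answer is governed by
$$\tau=\frac{\text{generator step size}\times\lambda_0}{2\times\text{penalty}\times\text{batch size}},$$
where $\lambda_0$ is the eigenvalue of the generator's Neural Tangent Kernel (NTK) on constant functions. Take any smooth positive data density on a torus, and a discriminator spanned by eigenfunctions of the data Laplacian. If $\tau<1$, the generator almost surely stays diverse. If $\tau>1$, a nearly collapsed generator loses volume. In dimension one, and for deep ordered generators and symmetric data in any dimension, it then collapses almost surely from every initial state. For arbitrary data in any dimension, we find the phase boundary in the limit of a large and fast discriminator, which may also use plain Fourier features. At the same normalized learning rate, deep ordered generators collapse while deep chaotic ones fit the data at the Monte Carlo rate. In deconvolutional generators, checkerboard patterns collapse first.

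## 1 Introduction

GAN training often ends in mode collapse: the generator sends all latent inputs to nearly the same output, which then wanders [12]. Whether this happens depends strongly on the architecture, and Batch Normalization (BN) in the generator is a standard remedy [20].

Jacot, Gabriel, Ged and Hongler [15] proposed an explanation based on the NTK [16]. They proved that the normalized NTK of a deep network becomes constant in the *ordered* regime and diagonal in the *chaotic* regime. In their experiments, ordered generators collapse to a checkerboard and chaotic ones do not. Their theorems describe the kernel, and the link with training remained empirical.

Durr, Mroueh, Tu and Wang [10] later simulated generator outputs coupled by such a kernel. They found a transition to mode collapse and explained it heuristically. Other analyses cover linear high-dimensional models [21, 7], a two-parameter example in which discretization causes collapse [22], and deterministic training near isolated data points, where collapse is only approximate [3]. To our knowledge, no earlier theorem locates the transition for general data or derives it from the architecture.

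### 1.1 Our Contributions

We show that the transition is at $\tau=1$ (Theorems 1 and 2). This value does not depend on the data, the dimension, or the size and learning rate of the discriminator. For large and fast discriminators, we compute how the other eigenvalues of the NTK move the boundary (Theorem 3). We also show that a large enough constant mode forces collapse for very general discriminator losses (Theorem 4).

We then prove, within this model, the picture proposed in [15]. Order causes collapse and chaos allows learning (Theorem 5 and Corollary 6), BN controls the threshold, and checkerboard artifacts are a partial mode collapse (Theorem 7).

Several ideas come from elsewhere. Our reference measure adapts the invariant measure of Benaïm and Gauthier for self-repelling diffusions [6]. Theorem 1 is a Fisher information identity of the kind found by Bedrossian, Blumenthal and Punshon-Smith [4]. The passage from Lyapunov exponents to nonlinear behavior follows [2, 5]. Theorem 5 combines the spectral kernels of [9] with a pathwise form of the entropy argument of [1].

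## 2 Generative Adversarial Networks

### 2.1 Infinite-Width Generator

As in [10], we fix $N\ge2$ latent vectors $z_1,\dots,z_N$. They lie on the sphere of radius $\sqrt{n_0}$ in $\mathbb R^{n_0}$, and no two are equal or opposite. The outputs $X_1,\dots,X_N$ are read as points of the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, which carries the normalized Lebesgue measure. Their empirical law is $\nu$, and $\nu(F)$ means $\int F\,d\nu$.

Let $\Theta$ be the limiting NTK Gram matrix and $K=\Theta/N$. Given a discriminator $D$, gradient ascent of $\nu(D)$ with learning rate $\eta>0$ reads
$$\dot X_i=\eta\sum_jK_{ij}\nabla D(X_j).\tag{1}$$
We assume throughout that $K$ is positive definite and that $K\mathbf 1=\lambda_0\mathbf 1$. Its eigenvalues on $\mathbf 1^\perp$ are $\lambda_1\ge\dots\ge\lambda_{N-1}>0$.

Our main example is a fully-connected network (FC-NN) parametrized as in [15], with depth $L\ge2$ and bias parameter $\beta\in(0,1)$. Its nonlinearity $\sigma$ is not a polynomial, has bounded first and second derivatives, and satisfies $\mathbb E\sigma(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. Then $K$ is positive definite (Appendix E). Its row sums are constant whenever a group of orthogonal maps acts transitively on the latents. Examples are orthogonal latents and the half cube $\{z\in\{\pm1\}^{n_0}:z^1=1\}$.

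### 2.2 Discriminator

The data have a smooth positive density $\mu$ on $\mathbb T$. The discriminator is $D_w=w\cdot\phi$, with smooth features $\phi:\mathbb T\to\mathbb R^P$. It ascends, with learning rate $\kappa$, the Wasserstein objective with the gradient penalty of [18]:
$$\mu(D)-\nu(D)-\tfrac\gamma2\mu(|\nabla D|^2).$$
Real data are sampled in minibatches, which we model by a diffusion as in [8]:
$$dw=\kappa\big(\mu(\phi)-\nu(\phi)-\gamma Gw\big)dt+\kappa\sqrt{2\gamma T}\,Q^{1/2}dB.\tag{2}$$
Here $\kappa,\gamma,T>0$, $G_{ij}=\mu(\nabla\phi_i\cdot\nabla\phi_j)$ and $Q=\mathrm{Cov}_\mu(\phi)$. A time step $\Delta t$ with batches of size $m$ corresponds to $2\gamma T=\Delta t/m$. The number in the abstract is therefore
$$\tau=\eta T\lambda_0.$$

We consider two families of features, each with a frequency cutoff $R$.

- **Spectral:** the $L^2(\mu)$-orthonormal eigenfunctions of $\Delta_\mu=\Delta+\nabla\log\mu\cdot\nabla$, with $\Delta_\mu\phi_j=-\omega_j\phi_j$ and $0<\omega_j\le R^2$. Then $\mu(\phi)=0$, $G=\mathrm{diag}(\omega_j)$ and $Q=I$.
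- **Fourier:** the orthonormal real Fourier basis with frequencies $0<|\xi|\le R$.

We always assume two richness conditions. Both families satisfy them once $R$ is large, independently of the generator (Lemma 8).

- **(R1)** For every $x$, the map $w\mapsto(\nabla D_w(x),\nabla^2D_w(x))$ is onto $\mathbb R^d\times\mathrm{Sym}_d$.
- **(R2)** Some $D^*$ in the span of the features is a Morse function with exactly one local maximum, and the gradients of $D_w$ at the critical points of $D^*$ can be prescribed freely.

### 2.3 Mode Collapse

The *spread* of the generator is $\rho=\min_{x\in\mathbb T}\big(\sum_i\mathrm{dist}(X_i,x)^2\big)^{1/2}$.

The generator **collapses** if, from every initial state, $\rho_t\to0$ exponentially fast almost surely. It **stays diverse** if there is $c>0$ such that, from every initial state with $\rho>0$, almost surely $\liminf_{t\to\infty}\frac1t\int_0^t\rho_s\,ds\ge c$.

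## 3 Large Time Limit

### 3.1 Diversity and Collapse

Since $K\mathbf 1=\lambda_0\mathbf 1$, outputs that all coincide keep coinciding. Their common position follows the *collapsed dynamics*
$$\dot x=a\nabla D_w(x),\qquad a=\eta\lambda_0,$$
coupled to (2) with $\nu=\delta_x$. An infinitesimal deviation along the $k$-th eigenvector of $K$ solves
$$\dot h=\eta\lambda_kHh,\qquad H=\nabla^2D_w(x).\tag{3}$$
The volume of a small cloud of outputs thus grows or shrinks with the time average of $\operatorname{tr}H=\Delta D_w(x)$. The stationary law of $(x,w)$ is not explicit, but the sign of this average can be found exactly. Let $\Pi=\mu\otimes\bigotimes_j\mathcal N(0,T\kappa/\omega_j)$.

**Theorem 1.** *With spectral features, the collapsed dynamics has a unique stationary law $\pi=f\,\Pi$, and $f$ is smooth. The average $J=\int\Delta D_w(x)\,d\pi$ satisfies*
$$(1-\tau)\,J=\gamma T^2\kappa^2\int_{f>0}\frac{|\nabla_wf|^2}{f}\,d\Pi .$$
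*Moreover $J>0$ if $\tau<1$, and $J<0$ if $\tau>1$. If $\tau=1$, then $\pi=\Pi$ and $J=0$.*

Informally, the noise holds the discriminator at temperature $T$, while the constant mode of the generator pushes it towards temperature $1/(\eta\lambda_0)$. The quantity $J$ is the heat that the generator supplies, and heat flows from hot to cold. At $\tau=1$, the single wandering output has exactly the law of the data.

Call $\mu$ *symmetric* if it is invariant under a group of isometries of $\mathbb T$ whose linear parts act irreducibly on $\mathbb R^d$. The usual ring of 8 Gaussians and grid of 25 Gaussians, periodized, are symmetric.

**Theorem 2.** *Take spectral features and any $\kappa$.*

**Diversity:** *If $\tau<1$, the generator stays diverse.*

**Collapse:** *If $\tau>1$ and $d=1$, the generator collapses. If $d\ge2$ and $\mu$ is symmetric, then for each $\tau_0>1$ there is $\varepsilon>0$ such that every generator with $\tau\ge\tau_0$ and $\lambda_1\le\varepsilon\lambda_0$ collapses.*

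Collapse holds from every initial state, including one that already fits the data. Deep ordered networks satisfy the condition $\lambda_1\le\varepsilon\lambda_0$.

### 3.2 Large Discriminators

A large and fast discriminator removes the symmetry assumption. It also removes the need for features adapted to the data. For $k\ge1$, set
$$\tau_k=\eta T\Big(\lambda_0-\frac{2(d-1)}{d+2}\lambda_k\Big).$$

**Theorem 3.** *Fix $\mu,\gamma,T$, a margin $\delta>0$ and a bound $\bar a$. Take spectral or Fourier features with $R\ge R_0$ and $\kappa\ge\kappa_0(R)$, where $R_0$ and $\kappa_0$ do not depend on the generator. Then every generator with $\eta\|K\|\le\bar a$ satisfies the following.*

**Diversity:** *If $\tau_k\le1-\delta$ for all $k\ge1$, it stays diverse.*

**Collapse:** *If $\tau_k\ge1+\delta$ for all $k\ge1$, it collapses.*

For orthogonal latents, which give the kernel of [10], all the $\tau_k$ are equal and this is the whole phase diagram.

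When $d>4$ and all $\lambda_k$ are close to $\lambda_0$, as in the chaotic regime, the $\tau_k$ are negative. No learning rate in the given range then causes collapse. The same critical dimension appears for isotropic Brownian flows of gradient type [17].

*Remark.* Here $\kappa\to\infty$ at fixed $T$. A discrete algorithm would need small steps in this limit, so its noise would have to be injected rather than come from minibatches. Theorems 1 and 2 hold for every $\kappa$.

### 3.3 General Discriminators

Collapse at large $\eta\lambda_0$ does not rely on the special form of (2). Consider
$$dw=\big(b(w,X)-\Gamma w\big)dt+A\,dB,\tag{4}$$
where $b$ is bounded and locally Lipschitz, $\Gamma$ is symmetric positive definite and $A$ is invertible. This includes (2). It also includes a noisy discriminator trained with the logistic loss and weight decay on any dataset.

**Theorem 4.** *For any smooth features satisfying (R1) and (R2), there is $a_*$ such that every generator with $\eta\lambda_0>a_*$ collapses under (1) and (4). The number $a_*$ depends only on $\phi$, $\sup|b|$, $\Gamma$ and $A$.*

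A classical heuristic says that a fast generator sends every input to a maximum of the discriminator [12]. Theorem 4 shows that it is enough for the constant mode to be fast.

## 4 Order, Chaos and Normalization

### 4.1 Fully-Connected Generators

For an FC-NN, the diagonal of $\Theta$ is a constant $\Theta_*$. Write $\vartheta=\Theta/\Theta_*$, and call $\hat\eta=\eta\Theta_*$ the *normalized learning rate*. Let $r=(1-\beta^2)\mathbb E\dot\sigma(Z)^2$. By [15, Theorem 3],
$$r<1:\quad 1-CLr^L\le\vartheta_{ij}\le1,\qquad\qquad r>1:\quad\vartheta\to I\ \text{ as }L\to\infty.\tag{5}$$

We measure the fit by the squared maximum mean discrepancy $\mathcal E=|\mu(\phi)-\nu(\phi)|^2$. *Random initialization* means that the law of $(X_0,w_0)$ has a density, as it does for the usual Gaussian initialization.

**Theorem 5.** *Take an FC-NN, spectral features and a random initialization. Almost surely,*
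$$\limsup_{t\to\infty}\frac1t\int_0^t\mathcal E_s\,ds\le C(1+\hat\eta)\Big(\frac1N+\|\vartheta-I\|\Big),$$
*where $C$ does not depend on $N$, $\hat\eta$ or the generator.*

The order $1/N$ is that of $N$ independent samples from $\mu$. The same training procedure therefore has opposite outcomes in the two regimes.

**Corollary 6.** *In the setting of Theorem 5, fix $\hat\eta$ with $1<\hat\eta T<N$. Assume that $d=1$, or that $\mu$ is symmetric, or that $R$ and $\kappa$ are large as in Theorem 3. For all large $L$, the following holds almost surely, with $c,C>0$ independent of $N$.*

**Order:** *If $r<1$, the generator collapses and $\liminf_t\mathcal E_t\ge c$.*

**Chaos:** *If $r>1$, it stays diverse and $\limsup_t\frac1t\int_0^t\mathcal E_s\,ds\le C(1+\hat\eta)/N$.*

Lowering the learning rate does little for an ordered generator. If $\hat\eta T\le1$, then $\eta\lambda_1\le CLr^L$. By (6) below, doubling the spread then takes a time of order at least $r^{-L}/L$.

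### 4.2 Batch Normalization

Apply BN over the latent set after the last nonlinearity. The mean output is then $\beta$ times the last bias, so $K\mathbf 1=\beta^2\mathbf 1$ for every latent set and depth [15, Appendix D].

Provided $K$ is positive definite, Theorem 2 shows that such a generator stays diverse whenever $\eta T\beta^2<1$. This holds for all data, in every dimension and at every depth. The admissible learning rate grows like $\beta^{-2}$.

### 4.3 Deconvolutional Generators and Checkerboard Patterns

Consider the borderless deconvolutional network of [15] on planar images, with stride $s\ge2$ in both directions, and put $S=s^2$. Feed the same latent vector to every input position. The output has period $s^L$, so it is a vector of dimension $d=S^L$.

Let $\mathcal P_k$ be the space of images of period $s^k$, with $\mathcal P_{-1}=\{0\}$. Choose an orthonormal basis in which each vector lies in some $\mathcal P_k\ominus\mathcal P_{k-1}$, and call $k$ its *level*. We read the coordinates in this basis modulo $2\pi$.

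Let $t_v$ be the NTK of the FC-NN of depth $v+1$ at two orthogonal inputs, for $0\le v<L$. Put $t_{-1}=0$, and let $t_L$ be the constant eigenvalue $\lambda_0$ of the FC-NN of depth $L$. Define
$$\Lambda_k=\sum_{v=k}^LS^{L-v}(t_v-t_{v-1}).$$

**Theorem 7.** *Suppose that the data have independent coordinates, and that the discriminator is a sum of one spectral discriminator per coordinate. Then $\Lambda_0>\dots>\Lambda_L>0$. A coordinate of level $k$ collapses if $\eta T\Lambda_k>1$, and stays diverse if $\eta T\Lambda_k<1$.*

Between two thresholds, all generated images come to share the same periodic component and still differ otherwise. This is a checkerboard artifact.

Chaos alone does not prevent it. Since $\Theta_*=1+r+\dots+r^{L-1}$, at fixed $\hat\eta$ and $k$ we have $\eta\Lambda_k\to\infty$ with depth whenever $r<S$. This is consistent with the use of a layer-dependent learning rate alongside normalization in [15].

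## 5 Conclusion

In the model (1)–(2), mode collapse is a phase transition driven by the constant mode of the NTK. Its threshold accounts for the effects of order, chaos, BN and strides.

We prove nothing about finite width or the discrete algorithm, and we give no useful bound on the time to collapse from a distant state. Two cases within the model remain open. For a fixed discriminator and nonsymmetric data with $d\ge2$, we show only volume contraction between $\tau=1$ and the threshold of Theorem 4. In Theorem 3, the $\tau_k$ may lie on both sides of $1$.

## Broader Impact

These are mathematical results about a model of training, and we expect no immediate societal consequences.

## A Reduction to the Collapsed Dynamics

In this appendix the discriminator follows (4). We write $\mathcal L$ for the infinitesimal generator of the process at hand. Constants $c,C$ may change from line to line.

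### A.1 Moments and steering

By variation of constants, $w_t$ is the sum of $e^{-t\Gamma}w_0$, a bounded term, and an Ornstein–Uhlenbeck process started at $0$. Its moments are therefore bounded in time and over all stationary laws, independently of $\eta$ and $K$. Almost surely, $|w_t|=o(t)$ and $\limsup\frac1t\int_0^t|w|^2\le C$.

Itô's formula gives $\mathbb E|w_t|^2\le e^{-ct}|w_0|^2+C_0$. It also gives $\int\mathcal LF\,d\pi=0$ for every stationary $\pi$ and every smooth $F$ whose derivatives grow polynomially.

All other coordinates live in compact spaces. Solutions depend continuously on the initial state, the parameters and the noise path. Hence stationary laws exist, and limits of time-averaged laws over growing intervals are stationary.

Since $A$ is invertible, every smooth path of $w$ is produced by some noise path. Any piecewise continuous path can be approximated in $L^1$ by smooth paths with prescribed endpoints. So if such a path *steers* the other coordinates into an open set, the process reaches that set with positive probability, with $w$ ending near any chosen value. Equations (1) and (3) are linear in $w$, so the steering can be done in time $1$.

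**Lemma 8.** *Spectral and Fourier features satisfy (R1) and (R2) for all large $R$.*

*Proof.* The function $\sum_i\cos x_i$ is Morse and has one local maximum. Add finitely many smooth functions whose gradients interpolate at its critical points. By compactness, add finitely many more whose gradients and Hessians span at every point. This family satisfies both conditions, and so does every $C^2$-close family. Together with the constants, both kinds of features span a dense subspace of $C^2(\mathbb T)$ as $R\to\infty$. ∎

**Lemma 9.** *Every configuration can be steered to arbitrarily small spread.*

*Proof.* Absorb $\eta$ into $K$. Let $\mathcal O$ be the closure of the set of configurations reachable by piecewise constant steering. It is compact, and invariant under the flow (1) of each $D_w$.

Let $X^*$ maximize $F=\sum_iD^*(X_i)$ on $\mathcal O$. Along the flow of $D^*$ we have $\dot F=\nabla F\cdot K\nabla F$, so $\nabla F(X^*)=0$. The Hessian $\mathbf H=\nabla^2F(X^*)$ is block diagonal and invertible.

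Suppose that some $X_i^*$ is not the maximum of $D^*$. Then $\nabla^2D^*(X_i^*)$ has an eigenvector $e$ with positive eigenvalue. By (R2), choose $w$ with $\nabla D_w=e$ at $X_i^*$ and $\nabla D_w=0$ at the other critical points. The vector $v=(\nabla D_w(X_j^*))_j$ satisfies $v\cdot\mathbf H^{-1}v>0$.

From $X^*$, follow the flow of $D_{\varepsilon w}$ for time $1$, and then that of $D^*$ for time $t$. As $\varepsilon$ varies, this gives a curve in $\mathcal O$ through $X^*$ with velocity $e^{tK\mathbf H}Kv$. Put $M=K^{1/2}\mathbf HK^{1/2}$ and $y=K^{1/2}v$. Maximality of $X^*$ gives $y\cdot Me^{2tM}y\le0$ for all $t\ge0$.

Hence $y$ lies in the negative spectral subspace of $M$. Then $v\cdot\mathbf H^{-1}v=y\cdot M^{-1}y\le0$, a contradiction. So $\rho(X^*)=0$. ∎

### A.2 From exponents to almost sure behavior

The *projective process* with rates $(a,a')$ adds to the collapsed dynamics the direction $u$ of a solution of $\dot h=a'Hh$. This is a unit vector up to sign, and $\dot u=a'(Hu-(u\cdot Hu)u)$. For a stationary law of this process, let $\chi$ be the mean of $u\cdot Hu$.

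**Proposition 10.** *Consider all stationary laws with $a=\eta\lambda_0$ and $a'=\eta\lambda_k$, $k\ge1$. If all have $\chi<0$, the generator collapses. If all have $\chi>0$, it stays diverse.*

*Proof.* Read $\pm$ as $+$ in the first case and $-$ in the second.

*Step 1: the linearized system.* Let $h=(h_k)_{k\ge1}\ne0$, where each $h_k$ solves (3). Then $\frac d{dt}\log|h|=q(x,w,h/|h|)$ for a continuous $q$ with $|q|\le C|w|$.

Under an ergodic law of $(x,w,h/|h|)$, the set of $k$ with $h_k\ne0$ is almost surely constant. Each such $k$ yields a stationary projective process, with a value $\chi_k$. By Birkhoff's theorem, the mean of $q$ is the maximum of $\eta\lambda_k\chi_k$ over these $k$. So $\pm q$ has negative mean under every ergodic law, and hence under every stationary law.

It follows that, for every $C_1$,
$$\sup_{|w_0|^2\le C_1t}\ \pm\mathbb E\log\frac{|h_t|}{|h_0|}\longrightarrow-\infty\qquad(t\to\infty),$$
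where the supremum is also over $x_0$ and $h_0$. Otherwise, take times and initial states along which this fails. The time-averaged laws have bounded second moments. A subsequence converges to a stationary law under which $\pm q$ has nonnegative mean, which is impossible.

*Step 2: a drift inequality.* Lift the $X_i$ to $\mathbb R^d$, let $\bar x$ be their mean, and put $h=(X_i-\bar x)_i$. With $K_\perp=K-\lambda_0\mathbf 1\mathbf 1^\top/N$,
$$\dot h=\eta K_\perp\big(\nabla D(X_i)-\nabla D(\bar x)\big)_i .$$
Since $\rho$ is the minimum of $|h|$ over all lifts,
$$|\log\rho_t-\log\rho_s|\le C\eta\lambda_1\int_s^t|w|,\tag{6}$$
where $C$ depends only on $\phi$.

Let $V=\pm\log\rho+|w|^2$. For $t\ge1$ with $e^{-ct}\le\frac12$,
$$\mathbb E[V_t-V_0]\le C(|w_0|+t)+C_0-\tfrac12|w_0|^2 .$$
Choose $C_1$, independent of $t$, so that this is at most $-1$ when $|w_0|^2\ge C_1t$. Then fix such a time $t_*$ at which the supremum in Step 1 is at most $-C_0-2$.

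Suppose that $|h_0|=\rho_0\to0$ while $(\bar x_0,w_0,h_0/|h_0|)$ converges. Then $(\bar x,w,h/|h_0|)$ converges pathwise on $[0,t_*]$ to the linearized system. By (6), dominated convergence applies to $\log(\rho_{t_*}/\rho_0)$. By compactness there is $\varepsilon>0$ such that, for all $w_0$,
$$\mathbb E[V_{t_*}-V_0]\le-1\qquad\text{if }0<\rho_0<\varepsilon .$$
For larger $\rho_0$, this expectation is at most a constant $C_2$.

Let $M_n$ be the martingale in the Doob decomposition of $V_{nt_*}$. Its increments are bounded in $L^2$, uniformly for bounded $w_0$. So $M_n/n\to0$ almost surely. By the Hájek–Rényi inequality, there is $y$ such that $\mathbb P(\sup_n(M_n-n/2)<y)\ge\frac12$ whenever $|w_0|<1$.

*Step 3: diversity.* Here $V$ is bounded below. The fraction of indices $n$ with $\rho_{nt_*}\ge\varepsilon$ therefore has lower limit at least $1/(1+C_2)$. The same holds on each shifted grid $s+nt_*$. Integrating over $s\in[0,t_*)$ with Fatou's lemma gives the claim.

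*Step 4: collapse.* Start in the open set $\mathcal G=\{\rho<\varepsilon e^{-y-1},\ |w|<1\}$, with $\rho_0>0$. On the event above, induction gives $V_{nt_*}<\log\varepsilon-n/2$ for all $n$. By (6) and $|w_t|=o(t)$, the event $E$ that $\rho_t\to0$ exponentially has probability at least $\frac12$. If $\rho_0=0$, this is trivial.

By Lemma 9, the probability of being in $\mathcal G$ at time $1$ is positive from every state. It is lower semicontinuous, hence bounded below when $w_0$ is bounded. Almost surely $\liminf_n|w_n|<\infty$, so $\mathbb P(E\mid\mathcal F_n)$ does not tend to $0$. Lévy's zero-one law gives $\mathbb P(E)=1$. ∎

## B The Threshold

**Lemma 11.** *Under (2), the collapsed dynamics and the projective process with $a'>0$ each have a unique stationary law, and it has a smooth density.*

*Proof.* The noise spans the $w$ directions. The bracket of $\partial_{w_j}$ with the drift has $(x,u)$-component $(a\nabla\phi_j,\,a'(\nabla^2\phi_j\,u)^\perp)$, where $\perp$ is the projection on $u^\perp$. These vectors span, by (R1). By Hörmander's theorem [13], every stationary law has a smooth density.

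By (R1) again, $(x,u)$ can be steered along any smooth path, so every stationary law has full support. Two distinct ergodic laws would be mutually singular, yet both densities would be positive on dense open sets. This is impossible. The same argument applies without $u$. ∎

**Proof of Theorem 1.** Write $\mathcal L=Z+\mathcal S$, where
$$Z=a\nabla D\cdot\nabla_x-\kappa\phi\cdot\nabla_w,\qquad\mathcal S=\gamma T\kappa^2\Delta_w-\gamma\kappa\sum_j\omega_jw_j\partial_{w_j}.$$
The operator $\mathcal S$ is symmetric for $\Pi$. The divergence of $Z$ with respect to $\Pi$ is
$$W=a\Delta_\mu D+\frac1T\sum_j\omega_jw_j\phi_j=\Big(a-\frac1T\Big)\Delta_\mu D .$$
So the adjoint of $\mathcal L$ is $\mathcal L^*=\mathcal S-Z-W$, and $\mathcal L^*f=0$.

Let $\psi:(0,\infty)\to[0,1]$ be smooth with compact support. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=\psi(y)/y$. Then $0\le\Phi(y)\le Cy$ and $y\Phi'(y)-\Phi(y)=\int_0^y\psi$. The chain rule gives
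$$\mathcal L^*\Phi(f)=W\int_0^f\psi+\gamma T\kappa^2\,\psi(f)\frac{|\nabla_wf|^2}f .$$

Integrate against $\zeta_n\,d\Pi$, where $\zeta_n=\zeta(w/n)$ and $\zeta$ is a smooth, radially decreasing cutoff equal to $1$ near $0$. The functions $\mathcal L\zeta_n$ are uniformly bounded and tend to $0$, so the left side tends to $0$. On the right, use dominated convergence for the first term and monotone convergence for the second. Letting $\psi\uparrow1$ in the same way gives
$$-\int W\,d\pi=\gamma T\kappa^2\int_{f>0}\frac{|\nabla_wf|^2}f\,d\Pi .$$
The function $a\nabla\log\mu\cdot\nabla D=\mathcal L\log\mu$ has mean zero, so $\int\Delta_\mu D\,d\pi=J$. Multiplying by $T$ proves the identity.

Suppose that its right side vanishes. Since $\nabla_wf$ also vanishes at the zeros of $f$, the density depends only on $x$. The equation $\mathcal L^*f=0$ becomes
$$a\nabla D_w\cdot\nabla f+(a-1/T)f\,\Delta_\mu D_w=0\qquad\text{for all }w.$$
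At a maximum of $f$, use (R1) to choose $w$ with $\nabla D_w=0$ and $\nabla^2D_w=I$. This forces $\tau=1$. So $(1-\tau)J>0$ when $\tau\ne1$.

If $\tau=1$, the right side does vanish, and the last equation gives $\nabla f=0$. Thus $\pi=\Pi$, and $J=0$ because $w$ is centered and independent of $x$. ∎

**Proof of Theorem 2.** We check the signs required by Proposition 10.

Let $h^1,\dots,h^d$ solve $\dot h=a'Hh$, starting from an orthonormal basis. The formulas of Liouville and Hadamard give
$$a'\int_0^t\operatorname{tr}H=\log|\det(h^1_t,\dots,h^d_t)|\le\sum_i\log|h_t^i| .$$
Take expectations, divide by $a't$ and let $t\to\infty$. By Lemma 11, we obtain $J\le d\chi$. If $\tau<1$, this gives $\chi>0$. If $d=1$, then $\chi=J$, which is negative for $\tau>1$.

Now let $\mu$ be symmetric. Each symmetry preserves the eigenspaces of $\Delta_\mu$, so it acts on $w$ by an orthogonal matrix that commutes with $G$. It therefore preserves the collapsed dynamics in law, and hence preserves $\pi$. The symmetric matrix $\int H\,d\pi$ commutes with an irreducible group, so it equals $(J/d)I$.

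Suppose that no $\varepsilon$ guarantees $\chi<0$. Then there are rates with $a_nT\ge\tau_0$ and $a_n'/a_n\to0$, and stationary laws with $\chi_n\ge0$. By Lemma 13 below, $a_n\le a_*$. Along a subsequence, $a_n\to a$ and the laws converge to a stationary law for the rates $(a,0)$.

In this limit $u$ is frozen. By uniqueness of $\pi$, the limit law is the product of $\pi$ and a law of $u$. The moment bounds give $\chi_n\to J/d<0$, a contradiction. ∎

## C Large Discriminators

### C.1 The fast limit

We use perturbed test functions [19]. Fix $R$, take $a,a'\le\bar a$ and $\kappa\ge1$, and let $\langle\cdot\rangle$ be the mean under any stationary law of the projective process. Variation of constants gives $\langle|w|^n\rangle\le C\kappa^{n/2}$.

The pair $(x,u)$ moves along $\sum_jw_jY_j$, where $Y_j=(a\nabla\phi_j,\,a'(\nabla^2\phi_j\,u)^\perp)$. Define the following functions of $(x,u)$:
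$$p=G^{-1}\partial_u^2\phi(x),\qquad U_{ij}=Y_jp_i,\qquad\tilde U=\int_0^\infty e^{-tG}Ue^{-tG}dt .$$
Here $\partial_u$ is the derivative in $x$ along $u$. Since $w\cdot Gp=u\cdot Hu$ and $G\tilde U+\tilde UG=U$,
$$\begin{aligned}\mathcal L(w\cdot p)&=\kappa(\mu(\phi)-\phi)\cdot p-\kappa\gamma\,u\cdot Hu+w\cdot Uw,\\ \mathcal L(w\cdot\tilde Uw)&=-\kappa\gamma\,w\cdot Uw+2\gamma T\kappa^2\operatorname{tr}(\tilde UQ)+O(\kappa|w|+|w|^3).\end{aligned}$$
Both have mean zero. With $\Omega=\int_0^\infty e^{-tG}Qe^{-tG}dt$, we obtain
$$\gamma\chi=\big\langle(\mu(\phi)-\phi)\cdot p+2T\operatorname{tr}(U\Omega)\big\rangle+O(\kappa^{-1/2}).$$
In an orthonormal frame whose first vector is $u$, this reads
$$\gamma\chi=\langle I_1+2TaI_2+4Ta'I_3\rangle+O(\kappa^{-1/2}),\tag{7}$$
where
$$I_1=(\mu(\phi)-\phi)\cdot G^{-1}\partial_1^2\phi,\qquad I_2=\sum_i\partial_i\phi\cdot\Omega G^{-1}\partial_i\partial_1^2\phi,\qquad I_3=\sum_{i\ge2}\partial_i\partial_1\phi\cdot\Omega G^{-1}\partial_i\partial_1\phi .$$

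**Lemma 12.** *For both families, uniformly in $x$ and the frame, as $R\to\infty$,*
$$\frac{\mu(x)}P(I_1,I_2,I_3)\longrightarrow\Big(\frac1d,\ -\frac1{2d},\ \frac{d-1}{2d(d+2)}\Big).$$

**Proof of Theorem 3.** For $a'=\eta\lambda_k$, Lemma 12 shows that the function averaged in (7) equals
$$\frac P{d\,\mu(x)}\big(1-\tau_k+o(1)\big).$$
Choose $R_0$ so that the $o(1)$ is below $\delta/2$ in absolute value. Then choose $\kappa_0(R)$ so that the error in (7) cannot change the sign. Every $\chi$ now has the sign of $1-\tau_k$, and Proposition 10 applies. ∎

### C.2 Proof of Lemma 12

The three limits are the averages over the unit sphere of
$$\frac{\xi_1^2}{|\xi|^2},\qquad-\frac{\xi_1^2}{2|\xi|^2},\qquad\sum_{i\ge2}\frac{\xi_1^2\xi_i^2}{2|\xi|^4}.\tag{8}$$

*Spectral features.* Here $\Omega=\frac12G^{-1}$. The functions $e_j=\sqrt\mu\,\phi_j$ are orthonormal eigenfunctions of $-\Delta$ plus a smooth potential. The local Weyl law with derivatives ([14] and [11, Theorem 2.3]) states that, uniformly in $x$,
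$$\sum_{\omega_j\le R^2}\partial^\alpha e_j(x)\,\partial^{\alpha'}e_j(x)=\int_{|\xi|\le R}(i\xi)^\alpha(-i\xi)^{\alpha'}d\xi+O\big(R^{d+|\alpha|+|\alpha'|-1}\big).$$
In particular, $P$ is asymptotic to the volume of the ball of radius $R$. By the Leibniz rule, the same formula holds for the $\phi_j$, with a factor $1/\mu(x)$. Partial summation turns the weights $\omega_j^{-1}$ and $\omega_j^{-2}$ into $|\xi|^{-2}$ and $|\xi|^{-4}$. This gives (8).

*Fourier features.* Translate so that $x=0$, and put $\mu_0=\mu(0)$. After a unitary change of basis, vectors are functions on $\{\xi\in\mathbb Z^d:0<|\xi|\le R\}$, extended by zero. The vector $\partial^\alpha\phi(0)$ becomes $(-i\xi)^\alpha$, and
$$(Gv)(\xi)=\sum_k\hat\mu(k)\,\xi\cdot(\xi-k)\,v(\xi-k),\qquad(Qv)(\xi)=\sum_k\hat\mu(k)v(\xi-k)-\hat\mu(\xi)\,(\hat\mu,v).$$
Let $G_0=\mu_0|\xi|^2$ and $\|v\|_n=\||\xi|^nv\|_{\ell^2}$. Replacing $G$ by $G_0$ and $Q$ by $\mu_0$, and dropping $\mu(\phi)$, gives Riemann sums for (8). We show that this changes each $I_j$ by $o(P)$.

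**(a)** *For each integer $n$, $\|G^{-1}v\|_{n+2}\le C_n\|v\|_n$ uniformly in $R$.*

For $n=-1$, this follows from $(v,Gv)\ge(\min\mu)\|v\|_1^2$. The commutator of $G$ with a derivative has the same form as $G$, with $\mu$ replaced by its derivative. Hence $\|[G,\partial_i]v\|_n\le C\|v\|_{n+2}$, which gives the step from $n$ to $n+1$. Duality gives the cases $n<-1$.

**(b)** Say that $v$ has *order* $n\in\{0,1\}$ if $v(\xi)=|\xi|^nF(\xi/R)$, where $F$ is bounded and continuous on the punctured closed unit ball. We allow $F$ to take values in a Hilbert space. *Then $\|(G-G_0)v\|_{-n-2}=o(\sqrt P)$. If $n=0$, also $\|(Q-\mu_0)v\|_0=o(\sqrt P)$.*

Indeed, the $k$-th term of $|\xi|^{-n-2}Gv$ has norm at most $C|\hat\mu(k)|(1+|k|)^{n+1}\sqrt P$. For fixed $k$, it differs from $\hat\mu(k)F(\xi/R)$ by $o(\sqrt P)$ in norm. Sum over $k$ by dominated convergence, using $\sum_k\hat\mu(k)=\mu_0$. The same argument applies to $Q$, whose rank-one term is $O(1)$.

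By (a) and (b), every $v$ of order $n$ satisfies
$$\|G^{-1}G_0v-v\|_{-n}=o(\sqrt P).\tag{9}$$
The case $n=0$ handles $I_1$, since $|\mu(\phi)|=O(1)$. Together with (b) it also handles $I_3$, since $\Omega G^{-1}+G^{-1}\Omega=G^{-1}QG^{-1}$.

For $I_2$, note that $Q$ is bounded and $\int_0^\infty\|e^{-tG}v\|_0^2\,dt=\frac12(v,G^{-1}v)$. So $|(v,\Omega v')|\le C\|v\|_{-1}\|v'\|_{-1}$. By (9) with $n=1$, we may replace the factor $G^{-1}$ by $G_0^{-1}$. It remains to treat $(v,\Omega v')$ for $v,v'$ of order $1$.

Let $z=e^{-tG}v-e^{-tG_0}v$ and $g=(G-G_0)e^{-tG_0}v$. Then $\dot z=-Gz-g$ and $z(0)=0$. Pairing with $G^{-1}z$, integrating, and using (a), we get
$$\int_0^\infty\|z\|_0^2\,dt\le\int_0^\infty\|G^{-1}g\|_0^2\,dt\le C\int_0^\infty\|g\|_{-2}^2\,dt .$$
After the unitary rescaling $t\mapsto t/R^2$, the vector $e^{-tG_0}v$ has order $0$ with values in $L^2(dt)$. By (b), the right side is $o(P)$.

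In $(v,\Omega v')=\int_0^\infty(e^{-tG}v,Qe^{-tG}v')\,dt$, we may therefore replace $G$ by $G_0$, and then $Q$ by $\mu_0$. All errors are uniform, because the translates of $\mu$ and the functions $F$ involved range over compact sets. ∎

## D General Discriminators

Since $u\cdot Hu\le\lambda_{\max}(H)$, Theorem 4 follows from Proposition 10 and the next lemma.

**Lemma 13.** *There is $a_*$, depending only on $\phi$, $\sup|b|$, $\Gamma$ and $A$, such that for $a>a_*$ every stationary law of the collapsed dynamics under (4) gives $\lambda_{\max}(H)$ a negative mean.*

*Proof.* Take stationary laws $\pi_a$ along any sequence $a\to\infty$, allowing $b$ to vary within its bound. A subsequence converges to a law $\pi$. By the moment bounds, it suffices to show that $H$ is negative definite $\pi$-almost surely. Write $g=\nabla D_w(x)$.

*The output is at a critical point.* Applying $\mathcal L$ to $(1+|w|^2)D_w(x)$ gives
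$$a\int(1+|w|^2)|g|^2d\pi_a\le C.\tag{10}$$
So $g=0$ under $\pi$.

*The critical point is nondegenerate.* The transition density of the Ornstein–Uhlenbeck process at time $1$ is bounded. Girsanov's theorem and the Cauchy–Schwarz inequality then give $\pi_a(w\in O)\le C\,\mathrm{Leb}(O)^{1/2}$. For open $O$ this passes to the limit, so $w$ has a density under $\pi$. By (R1) and parametric transversality, $D_w$ is Morse for almost every $w$. Hence $H$ is invertible under $\pi$.

*The critical point is a maximum.* Let $\psi$ be a Schwartz function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. By Fourier inversion, the matrix function $H\mapsto\psi(H)$ has bounded derivatives. Put $y=\psi(H)g$ and $F(y)=\delta\sqrt{\delta^2+|y|^2}$. This function is convex, $|\nabla F|\le\delta$, and $\nabla^2F\succeq2^{-3/2}I$ when $|y|<\delta$.

The motion of $x$ changes $y$ at the rate $a\psi(H)Hg+O(a|w||g|^2)$. The first term contributes a nonnegative amount to $\mathcal LF(y)$, since $g\cdot\psi(H)^2Hg\ge0$. Therefore
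$$\mathcal LF(y)\ge c\,1_{|y|<\delta}\,|\partial_wy|^2-C\delta\big(a|w||g|^2+1+|w|^2\big).$$
By (10), $\int1_{|y|<\delta}|\partial_wy|^2d\pi_a\le C\delta$. The integrand is lower semicontinuous, so the same bound holds for $\pi$.

Under $\pi$ we have $y=0$ and $\partial_wy=\psi(H)\partial_wg$. Letting $\delta\to0$ gives $\psi(H)\partial_wg=0$. By (R1), $\partial_wg$ is onto. So $\psi(H)=0$, which means $H\preceq0$. ∎

## E FC-NN Order and Chaos

The NTK and the output covariance of an FC-NN are power series in $z\cdot z'/n_0$ with nonnegative coefficients [15, Appendix B]. Infinitely many coefficients are positive, since $\sigma$ is not a polynomial. The matrices $((z_i\cdot z_j/n_0)^n)_{ij}$ are positive semidefinite and tend to $I$. So both Gram matrices are positive definite.

**Proof of Theorem 5.** Put $\varepsilon=1/N+\|\vartheta-I\|$ and $v_j=w_j+\nu(\phi_j)/(\gamma\omega_j)$. Let $\Pi_N$ be the law under which $X\sim\mu^{\otimes N}$ and the $v_j\sim\mathcal N(0,T\kappa/\omega_j)$ are all independent.

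Write $\mathcal L=Z+\mathcal S$, where $Z$ is now the vector field (1). At fixed $X$, the operator $\mathcal S$ is an Ornstein–Uhlenbeck operator in $v$, symmetric for $\Pi_N$. Since $\eta K=\hat\eta\vartheta/N$, the divergence of $Z$ with respect to $\Pi_N$ is
$$W=\hat\eta\,\nu(\Delta_\mu D)+\frac{\hat\eta}N\sum_{i,k}(\vartheta-I)_{ik}\nabla\log\mu(X_i)\cdot\nabla D(X_k)-\frac{v\cdot Z\nu(\phi)}{\gamma T\kappa}.$$
Moreover,
$$|Z\nu(\phi_j)|=\Big|\frac{\hat\eta}{N^2}\sum_{i,k}\vartheta_{ik}\nabla\phi_j(X_i)\cdot\nabla D(X_k)\Big|\le C\hat\eta\varepsilon|w| .$$
It follows that
$$\nu(\Delta_\mu D)\le W/\hat\eta+C\varepsilon(1+|w|^2).\tag{11}$$

We claim that $\mathbb E\exp\int_0^tW\le1$ when the process starts from $\Pi_N$. Multiply $Z$ by a smooth cutoff in $w$, which multiplies $W$ by the same cutoff. The Feynman–Kac function $F_t=\mathbb E_{(\cdot)}\exp\int_0^tW$ is then smooth with bounded derivatives. It solves $\partial_tF=(Z+W+\mathcal S)F$, and the right side integrates to zero against $\Pi_N$. So $\int F_t\,d\Pi_N=1$, and Fatou's lemma removes the cutoff.

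By Markov's inequality and the Borel–Cantelli lemma, $\limsup_n\frac1n\int_0^nW\le0$ almost surely. Since $\Pi_N$ has a positive density, this also holds under random initialization.

Finally, Itô's formula gives
$$d\big(w\cdot\nu(\phi)\big)=\big(-\kappa\mathcal E+\kappa\gamma\,\nu(\Delta_\mu D)+w\cdot Z\nu(\phi)\big)dt+dM,$$
where $M$ is a martingale with quadratic variation $O(t)$. Integrate over $[0,n]$ and divide by $\kappa n$. The boundary and martingale terms vanish in the limit. Now (11) and the bound on the time average of $|w|^2$ give the theorem. ∎

**Proof of Corollary 6.** The ratio $\lambda_0/\Theta_*$ is the row mean of $\vartheta$, and $\sum_{k\ge0}\lambda_k=\operatorname{tr}K=\Theta_*$.

If $r<1$, then (5) gives $\eta\lambda_0\to\hat\eta$ and $\eta\lambda_1\le C\hat\eta Lr^L$. Theorem 2, or Theorem 3 with $\bar a=\hat\eta$, gives collapse. Then $\liminf\mathcal E_t\ge\min_x|\phi(x)|^2$. This minimum is positive: at a common zero of the $\phi_j$ we would have $\Delta_\mu D_w=0$ for all $w$, contradicting (R1).

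If $r>1$, then $\vartheta\to I$ and $\tau\to\hat\eta T/N<1$. Theorems 2 and 5 apply. ∎

## F Checkerboard Patterns

**Proof of Theorem 7.** We use the kernel recursion of [15, Appendix F]. For equal pixels, the NTK is that of the FC-NN. For distinct pixels $p,p'\in(\mathbb Z/s^L\mathbb Z)^2$, it does not depend on the latents. It equals $t_v$, where $v<L$ is the largest integer such that $s^v$ divides $p-p'$.

The recursion reads $t_v=c_v+\dot c_vt_{v-1}$, with
$$c_0=t_0=\beta^2,\qquad c_v=\beta^2+(1-\beta^2)R_\sigma(c_{v-1}),\qquad\dot c_v=(1-\beta^2)R_{\dot\sigma}(c_{v-1}).$$
Here $R_g(c)=\mathbb E\,g(Z)g(Z')$ for standard Gaussians with correlation $c$. On $(0,1]$, the functions $R_\sigma$ and $R_{\dot\sigma}$ are positive and strictly increasing. By induction, $c_v$ and $t_v$ are strictly increasing for $v<L$.

Also $t_L>t_{L-1}$. Indeed, $t_L$ is the mean of the NTK power series over pairs of latents, and $t_{L-1}$ is its constant term. The other terms have nonnegative means, and some have positive means by Appendix E.

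The full kernel is thus
$$\delta_{pp'}(\Theta_{ij}-\lambda_0)+\Lambda_{pp'},\qquad\Lambda_{pp'}=\sum_{v=0}^L(t_v-t_{v-1})\,1_{s^v\mid p-p'} .$$
The matrix $1_{s^v\mid p-p'}$ is $S^{L-v}$ times the orthogonal projection on $\mathcal P_v$. So $\Lambda$ acts on level $k$ as the scalar $\Lambda_k$, and $\Lambda_0>\dots>\Lambda_L>0$.

A coordinate of level $k$ therefore follows (1) with the matrix $K+(\Lambda_k-\lambda_0)\mathbf 1\mathbf 1^\top/N$. This matrix is positive definite, and its constant eigenvalue is $\Lambda_k$. By additivity and independence, $G$ and $Q$ are block diagonal over the coordinates. The system splits into one-dimensional copies of (1)–(2), and Theorem 2 applies to each. ∎
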